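\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\db}{\bar d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bfseries Optimal estimation of a function of low local dimensionality
with many overlapping pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

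\begin{abstract}
Kohler, Krzy\.zak and Langer studied regression functions on $\R^d$ which consist of
$K_2$ pieces, each of them a $(p,C)$-smooth function of $d^*$ variables on a polytope
with $K_1$ facets. They bounded the error of a sparse neural network estimate by a multiple of
$(\log n)^3\,2^{K_1}K_2\,n^{-2p/(2p+d^*)}$. Only the power of $n$ was known to be optimal.

We determine the minimax risk when the number of pieces grows with $n$, for every amount
of overlap between the polytopes. For fixed $K_1$, unrestricted overlap and $K_2$ up to an
explicit power of $n$, the correct factor in place of $K_2$ is
\[
K_2^{\max\{2\theta,\;1-\theta/(d-d^*)\}},\qquad \theta=\frac{d^*}{2p+d^*}.
\]
Thus the input dimension returns in the exponent. The linear factor can be improved if
$d^*<2p$, and no estimate achieves it if $d^*>2p$. Our bounds match up to constants, except for
logarithms at two values of $p$. If the transitions between the pieces have small probability, the
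original network estimate adapts to the optimal rate up to logarithms. For designs with bounded
density the number of facets costs at most a parametric term. For arbitrary designs it can
restore the linear factor, and the threshold for this is
$K_2\asymp K_1^{\lfloor (d-d^*)/2\rfloor}$.
\end{abstract}

\noindent{\itshape Keywords:} curse of dimensionality, deep neural networks, local
dimensionality, minimax lower bound, rate of convergence.

\section{Introduction}

\subsection{Nonparametric regression}
A common explanation for the success of deep neural networks is that they find and use
structure in the function to be learned. To judge how well they use it, one has to know the
smallest error which any method can reach under the same structural assumption. We study this
question in nonparametric regression. We observe independent copies
$(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ with values in $[0,1]^d\times\R$. An
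estimate $m_n$ of the regression function $m(x)=\EXP\{Y|X=x\}$ is judged by its risk
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx),
\]
cf.\ \citet{GKKW02}. The minimax risk of a class of distributions is the infimum, over all
estimates, of the largest risk in the class.

\subsection{Rate of convergence}
Smoothness is measured in the usual way.

\begin{definition}
Let $p=q+\gamma$ with $q\in\N_0$ and $0<\gamma\le1$. A function $f$ is {\bfseries
$(p,C)$-smooth} if each partial derivative $g$ of $f$ of order $q$ exists and satisfies
$|g(x)-g(z)|\le C\|x-z\|^\gamma$. We write $\Ho$ for the set of $(p,C)$-smooth functions
$f:\R^{d^*}\to[-C,C]$.
\end{definition}

For $(p,C)$-smooth functions of $d$ variables the minimax risk has order $n^{-2p/(2p+d)}$
\citep{Sto82}.

\subsection{Curse of dimensionality}
This rate is poor for large $d$. It improves if $m$ is assembled from functions of few
variables, and neural networks achieve the improved rates for compositions of such functions
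\citep{BK19,SH20,KL21}. In these results the number of building blocks is a constant. A flexible
model, however, needs many blocks. Then the price of a block matters as much as the power of $n$.

\subsection{Low local dimensionality}
\citet{KKL} let the relevant variables change from one region to another. We recall their model,
with one additional parameter $s$. Throughout, $1\le d^*<d$.

\begin{definition}\label{def}
A function $m$ has {\bfseries local dimensionality $d^*$} with order $(K_1,K_2)$, overlap $s$,
borders $\delta_{i,k}>0$ and $\PROB_X$-border $\epsilon$ if there are $f_k\in\Ho$, sets
$J_k\subseteq\{1,\dots,d\}$ of size $d^*$ and polytopes
\[
P_k=\{x: a_{i,k}^Tx\le b_{i,k}\ \text{for } i=1,\dots,K_1\},\qquad \|a_{i,k}\|=1,
\qquad k=1,\dots,K_2,
\]
with the following properties. Let $P_k^-$ and $P_k^+$ arise from $P_k$ when $b_{i,k}$ is replaced
by $b_{i,k}-\delta_{i,k}$ and $b_{i,k}+\delta_{i,k}$. Then
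\[
\sum_{k=1}^{K_2}f_k(x_{J_k})\one_{P_k^-}(x)\le m(x)\le
\sum_{k=1}^{K_2}f_k(x_{J_k})\one_{P_k^+}(x)\quad\text{on the support of }X,
\]
the border $\bigcup_k(P_k^+\setminus P_k^-)$ has $\PROB_X$-measure at most $\epsilon$, and no
point of $[0,1]^d$ lies in the interior of more than $s$ of the $P_k$.
\end{definition}

For $s=K_2$ the last condition is void, and up to normalization we have Definition~3 of
\citet{KKL}. For $s=1$ the pieces do not overlap. In general one may think of $K_2$ experts
with hard gates, of which at most $s$ respond to any input.

If $\epsilon$ is of order $1/n$ and the borders are at least a power of $1/n$, Theorem~1 of
\citet{KKL} bounds the risk of a sparse neural network estimate by a multiple of
\begin{equation}\label{kkl}
(\log n)^3\cdot2^{K_1}\cdot K_2\cdot n^{-\frac{2p}{2p+d^*}}.
\end{equation}
The lower bound given there is Stone's, which concerns a single piece. We ask how far the other
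factors in \eqref{kkl} can be improved.

\subsection{Main results}
Put
\[
\theta=\frac{d^*}{2p+d^*}\qquad\text{and}\qquad \db=d-d^*,
\]
so that Stone's rate in dimension $d^*$ is $n^{-(1-\theta)}$. For fixed $K_1\ge2$ we find the minimax risk
as a function of $n$, $K_2$, $s$ and $\epsilon$, in the whole range in which it is polynomially small
(Theorem~\ref{th1}). For $\epsilon=0$ and $K_2\le n^{\db/(2p+d^*+1)}$ its order is
\[
\Big(\frac{K_2}{n}\Big)^{1-\theta}\cdot
\begin{cases}
\min\{s,\,K_2^{1-1/\db}\}^{\theta}&\text{if }2p>d^*+d^*/\db,\\[1mm]
s^{3\theta-1}&\text{if }2p<d^*,
\end{cases}
\]
with a further regime in between. So for smooth pieces overlap is harmful only up to the level
$K_2^{1-1/\db}$, and this level depends on the number of variables which the pieces
do \emph{not} use. The estimate of \citet{KKL} achieves these rates up to logarithms, without
knowing $K_2$ or $s$ (Theorem~\ref{th2}). The minimax risk has no exponential dependence on
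$K_1$. For arbitrary designs a polynomial dependence remains, and it comes from the largest
possible number of vertices of a polytope (Theorem~\ref{th3}).

\subsection{Discussion of related results}
\citet{IF19} obtained nearly optimal rates for neural networks on piecewise smooth functions with a fixed
number of pieces. \citet{JR23} treated Bayesian forests for piecewise smooth functions on
partitions into boxes, and for sums of such functions. In sparse additive models the risks of the
components add up \citep{RWY12,YT15}, since components in different variables can be made
orthogonal. For mixtures of linear experts, \citet{GNR26} proved a lower bound which is linear in
the number of experts, by sending disjoint groups of inputs to different experts. In our model the
disjoint construction gives only $(K_2/n)^{1-\theta}$. The true rate is governed by how close to
orthogonal many overlapping polytopes can be in a fixed dimension. We know of no earlier result
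which identifies it.

Technically the closest work is on networks with one hidden layer. \citet{Mak96} improved Maurey's
approximation bound \citep[see][]{Pis81} for convex combinations of indicators of half-spaces, and he
obtained lower bounds from nearly orthogonal ridge functions. \citet{SX24} refined this construction
and found the sharp entropy of these convex hulls. There the coefficients are constants. Here they
are smooth functions, and the optimal number of ridge directions depends on the scale at
which the coefficients oscillate. Our lower bound is a localized form of their construction.

The upper bounds use random sampling in arrangements in the spirit of \citet{CS89} and \citet{CF90}. The
vertices are counted as in a bound of Aronov, Bern and Eppstein for arrangements of polytopes
\citep[see][]{AS00}. We also use volume sampling \citep{DRVW06,GS12}, the passage from widths to
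entropy \citep{Lor66,Car81}, and progressive mixtures \citep{YB99} over an empirical cover
\citep[cf.][]{Aud09,BFR23}. We prove the versions which we need.

\subsection{Notation}
We write $x_J=(x^{(j)})_{j\in J}$ and $z_+=\max\{z,0\}$. The Euclidean norm and the spectral norm are
denoted by $\|\cdot\|$, and the norm of $L_2(\mu)$ by $\|\cdot\|_\mu$. For symmetric matrices,
$A\preceq B$ means that $B-A$ is positive semidefinite. We fix $c_0\ge2$ and $\tau>0$. Unless
stated otherwise, $c$, $c'$ and $n_0$ are positive constants which depend only on
$d,d^*,p,C,c_0$ and $\tau$, and which may change from line to line. The symbol $\asymp$ means
equality up to such factors.

\subsection{Outline}
Section~\ref{se2} recalls the network estimate, and Section~\ref{se3} contains the results. All
proofs are in the Supplement, which follows the references.

\section{Sparse neural network regression estimates}\label{se2}
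The estimate of \citet{KKL} is built as follows. Fix $K_1$ and an integer $M\ge\max\{q,1\}$. A
block is a fully connected network with logistic activation function,
$3K_1+d(M+2)-1$ hidden layers and $16\cdot2^{M-1}+\sum_{k=2}^M2^{M-k+1}+d+5$ neurons per layer. A
sparse network is a linear combination of $M^*$ blocks. All weights and coefficients are bounded by
$c_1n^{c_2}$. For every $M^*=2^l$ with $1\le l\le\lceil\log_2n\rceil$, one fits a sparse network by least squares to
the first $\lceil n/2\rceil$ observations and truncates it at $\pm c_3\log n$. The estimate
$m_n^{\rm net}$ is the fit with the smallest squared error on the remaining observations.

We use it only through its oracle inequality. Let $\mathcal B^*$ consist of all products of at most $d$
univariate B-splines of degree $M$ in components of $x$, with knot distances at least $1/n$, and at
most $K_1$ functions $(\alpha^T(x-\alpha'))_+$. Here the knots and the entries of $\alpha,\alpha'$ are bounded by a
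given polynomial in $n$. Let $c_4$ be a large constant. Theorem~2 of \citet{KKL} states that, for
sufficiently large $c_1,c_2$ and all $n>7$,
\begin{equation}\label{oracle}
\EXP\|m_n^{\rm net}-m\|_{\PROB_X}^2\le c_5(\log n)^3
\inf_{I\in\N,\ B_i\in\mathcal B^*,\ |a_i|\le c_4n}
\bigg(\frac In+\Big\|\sum_{i=1}^Ia_iB_i-m\Big\|_{\PROB_X}^2\bigg).
\end{equation}
The distribution enters $c_5$ only through bounds on $X$, on $m$ and on an exponential moment of $Y^2$.

\section{Main results}\label{se3}
Consider all distributions with $X\in[0,1]^d$ for which $Y-m(X)$ is standard normal and
independent of $X$, $|m|\le1$, and $m$ satisfies Definition~\ref{def} with
$\delta_{i,k}\ge n^{-c_0}$. Let $\Risk_n=\Risk_n(K_1,K_2,s,\epsilon)$ be the minimax risk of this class. Let
$\Risk_n^{\rm dens}\le\Risk_n$ be the minimax risk of the subclass in which $X$ has a density bounded by~$2$.
For $1\le s\le K_2\le n$ set
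\[
s^*=\max\Big\{K_2^{1-1/\db},\ K_2\,(K_2n^\theta)^{-1/(d+\theta)}\Big\},\qquad
\nu^*=\min\Big\{s,\ (K_2/s)^{\db-1}\Big\}
\]
and
\begin{equation}\label{psi}
\psi_n=\Big(\frac{K_2}n\Big)^{1-\theta}\cdot
\max\Big\{\min\{s,s^*\}^\theta,\ \ s^{3\theta-1},\ \ s^{3\theta-1}(\nu^*)^{1-2\theta}\Big\}.
\end{equation}
We call $p$ \emph{critical} if $2p=d^*$ or $2p=d^*+d^*/\db$. Let $\ell=1+\log s$ for critical $p$,
and $\ell=1$ otherwise.

\begin{theorem}\label{th1}
Let $n\ge n_0$, $K_1\ge2$, $1\le s\le K_2\le n$ and $0\le\epsilon\le1$, and assume
$\psi_n\le n^{-\tau}$. Then
\begin{align*}
\text{\bfseries a)}\quad&\Risk_n^{\rm dens}\ge c'\,(\psi_n+\epsilon),\\
\text{\bfseries b)}\quad&\Risk_n\le c\,(K_1\ell^2\psi_n+\epsilon),\\
\text{\bfseries c)}\quad&\Risk_n^{\rm dens}\le c\,\Big(\ell^2\psi_n+\frac{K_1K_2\log n}{n}+\epsilon\Big).
\end{align*}
\end{theorem}

The first entry in \eqref{psi} is the largest if $2p\ge d^*+d^*/\db$, and the second is the largest if
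$2p\le d^*$. Moreover $s^*=K_2^{1-1/\db}$ precisely when $K_2\le n^{\db/(2p+d^*+1)}$. Taking
$s=K_2$ gives the sharp form of \eqref{kkl}.

\begin{corollary}\label{cor}
Fix $K_1\ge2$, let $p$ be noncritical, and let $\epsilon\le1/n$ and $K_2\le n^{\db/(2p+d^*+1)}$. Then,
for $n\ge n_0$,
\[
\Risk_n(K_1,K_2,K_2,\epsilon)\asymp
K_2^{\max\left\{2\theta,\;1-\frac{\theta}{d-d^*}\right\}}\cdot n^{-\frac{2p}{2p+d^*}},
\]
provided that the right-hand side is at most $n^{-\tau}$.
\end{corollary}

\begin{remark}
If $d^*<2p$, the exponent of $K_2$ is below one. For $p=2$ and $d^*=1$ it equals $1-1/(5(d-1))$.
If $d^*>2p$, it is above one. By letting $K_2$ be a small power of $n$ we see that in this case no estimate
satisfies \eqref{kkl} with a constant independent of $K_2$. This does not contradict
\citet{KKL}, whose constants only have to be independent of $n$.
\end{remark}

\begin{theorem}\label{th2}
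Fix $K_1$, and let $c_1,c_2$ be sufficiently large. If $n>7$, $1\le s\le K_2\le n$ and $\psi_n\le1$,
then every distribution in the class which defines $\Risk_n$ satisfies
\[
\EXP\int|m_n^{\rm net}(x)-m(x)|^2\,\PROB_X(dx)\le c_6\,(\log n)^3\,(\ell^2\psi_n+s^2\epsilon),
\]
where $c_6$ does not depend on $n$, $K_2$, $s$, $\epsilon$ or the distribution.
\end{theorem}

\begin{remark}
In the range of Theorem~\ref{th1} the network estimate is therefore optimal up to logarithms whenever $\epsilon\le\psi_n/s^2$. For
$\epsilon=1/n$ this includes all $s\le n^{\theta/(1+\theta)}$.
\end{remark}

By Theorem~\ref{th1}c), for bounded densities the number of facets is irrelevant once $n$ is large. For arbitrary designs it
is not.

\begin{theorem}\label{th3}
Let $p>d^*/2$ be noncritical, let $K_1\ge2$, and set
$\rho=\min\{1,K_1^{\lfloor\db/2\rfloor}/K_2\}$. For $\epsilon\le1/n$ and all $n$ beyond a threshold
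which depends on $K_1$ and $K_2$,
\[
c'\,K_2\,\rho^{1-2\theta}\le n^{\frac{2p}{2p+d^*}}\cdot\Risk_n(K_1,K_2,K_2,\epsilon)\le
c\,K_2\,\rho^{\min\{1-2\theta,\;\theta/\db\}}.
\]
Hence the factor in front of Stone's rate is $O(K_2)$ for all $K_1$, and it is of order $K_2$ if and only if
$K_2=O\big(K_1^{\lfloor(d-d^*)/2\rfloor}\big)$.
\end{theorem}

\begin{remark}
The two bounds in Theorem~\ref{th3} agree if $2p<d^*+d^*/\db$. For larger $p$ and arbitrary designs we do not determine the
exact dependence on a growing $K_1$ below the threshold. We also leave open which power of $\ell$ is
needed for critical $p$.
\end{remark}

\begin{proof}[Outline of the proof of Theorem~\ref{th1}]
For the lower bound we take $t$ parallel slabs in each of $\nu$ directions and use every slab
$\kappa$ times. This needs about $\kappa\nu t$ polytopes and has overlap $\kappa\nu$. Repetition enlarges the
smoothness constant, while new directions provide new, nearly orthogonal, functions. There are about
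$t^{\db-1}$ usable directions, and more if the slabs are thinner than the bandwidth. The three entries
in \eqref{psi} are the three best ways of spending the polytopes.

For the upper bound we expand the $f_k$ in B-splines of all scales. Above the support of a B-spline
the indicators of the polytopes are close to a space of small dimension. Therefore a few of them can stand
in for all the others, and fewer are needed on finer scales. This yields a bound on the entropy, and
also a sparse approximation which can be inserted into \eqref{oracle}.
\end{proof}

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary material}\end{center}

From now on $K=K_2$ and $\beta=2p/d^*$, so that $\theta=1/(1+\beta)$. Each $P_k$ is an
intersection of $K_1$ closed half-spaces.

\section{Approximation properties of sums over polytopes}
Let $\mu$ be a probability measure on $[0,1]^d$, and set
\[
(\Lambda_1,\Lambda_2)=
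\begin{cases}
(1,1)&\text{if $\mu$ is Lebesgue measure},\\
(K_1^{\lfloor\db/2\rfloor},K_1^d)&\text{otherwise}.
\end{cases}
\]
Given a set $J$ of $d^*$ indices and $h=2^{-l}$, a \emph{column} is a set
$\{x\in[0,1]^d:x_J\in Q\}$, where $Q$ is a closed cube of the grid of mesh $h$ in $[0,1]^{d^*}$.

\begin{lemma}\label{le1}
Let $P_1,\dots,P_K$ be given and let $1\le t\le K$. There is a partition of $[0,1]^d$ into at most
$c\,(\Lambda_1h^{-d^*}t^{\db}+\Lambda_2t^d)$ cells, each contained in a column, and there are functions
$u_k$, constant on every cell, such that
\[
\sum_{k=1}^K\|\one_{P_k}-u_k\|_\mu^2\le c\,K/t.
\]
\end{lemma}

\begin{proof}
For Lebesgue measure, intersect the columns with a dyadic grid of mesh between $1/(2t)$ and $1/t$. The
cells on which the indicator of a convex set is not constant have total volume at most $c/t$, which
proves the claim.

Now let $\mu$ be arbitrary. Increase all $b_{i,k}$ by small generic amounts. Any $d+1$ normal vectors are
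linearly dependent, so afterwards no point lies on more than $d$ of the $K_1K$ hyperplanes. As the amounts
tend to zero, the indicators converge pointwise to the original ones. We may therefore assume this general position
from the start. Let $\mathcal S$ be a random subset of $\{1,\dots,K\}$ which contains each index
independently with probability $t/K$.

In the {\itshape first step} we move each $x\in[0,1]^d$ to a point $\xi(x)$. Let $Z=Z(x)$ be
the first column, in a fixed order, which contains $x$. The state of the procedure is a pair $(y,A)$ with
$A\subseteq\mathcal S$ and $y\in F_A=Z\cap\bigcap_{k\in A}P_k$. The initial state is $(x,\emptyset)$. Let $F$ be the face of $F_A$
which has $y$ in its relative interior. If $F=\{y\}$, we stop and put $\xi(x)=y$. Otherwise we choose a
direction $v\neq0$ parallel to $F$, depending only on $F$, and let $u_F$ be the largest $u$ with $y+uv\in F$. For $k\notin A$ the set
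$\{u\in\R:y+uv\in P_k\}$ is a closed, possibly empty or unbounded, interval. If it has an endpoint in $[0,u_F]$, we say that $k$ is
\emph{met} at the first such endpoint. We inspect the indices in the order in which they are met,
breaking ties by index. At the first one which belongs to $\mathcal S$ we stop inspecting, move $y$ to the corresponding point and
add the index to $A$. If there is none, we move to $y+u_Fv$.

In both cases the new point satisfies with equality a constraint of the new $F_A$ which is not constant in direction
$v$. So the new face lies in the intersection of $F$ with a hyperplane not containing $F$. Its dimension is smaller,
and there are at most $d$ moves. For fixed $\mathcal S$ the map $\xi$ is semialgebraic, hence measurable.

In the {\itshape second step} we count the $k$ with $\one_{P_k}(x)\ne\one_{P_k}(\xi(x))$. If
$\one_{P_k}$ changes in a move, then either $k$ is inspected in this move, or $k$ is met exactly at its end point. By
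general position the second case concerns at most $d$ indices per move. An index which is inspected for the
first time belongs to $\mathcal S$ with probability $t/K$, independently of the past, and at most $d$ inspected
indices belong to $\mathcal S$. By Wald's identity the expected number of distinct inspected indices is at
most $dK/t$. With $u_k=\one_{P_k}\circ\xi$ we get
\begin{equation}\label{cross}
\EXP\sum_{k=1}^K\|\one_{P_k}-u_k\|_\mu^2\le dK/t+d^2\le cK/t.
\end{equation}

In the {\itshape third step} we count the values of $\xi$. Each value is a vertex of some $F_A$, so it
satisfies $d$ linearly independent constraints with equality. Suppose that $d^*-i$ of them are grid
hyperplanes $x^{(j)}\in h\Z$ with $j\in J$. These define one of at most $c\,h^{-(d^*-i)}$ affine spaces $E$ of
dimension $\db+i$. The other $\db+i$ constraints come from the unit cube and from the polytopes with
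indices in a set $A'\subseteq A$ of size at most $\db+i$. Hence the point is a vertex of
$E\cap[0,1]^d\cap\bigcap_{k\in A'}P_k$. By the upper bound theorem \citep{McM70}, a polytope given by $N$
inequalities in $\R^j$ has $O(N^{\lfloor j/2\rfloor})$ vertices. The expected number of subsets of $\mathcal S$ of size at most
$\db+i$ is at most $c\,t^{\db+i}$. So the expected number of values of $\xi$ is at most
\[
c\sum_{i=0}^{d^*}h^{-(d^*-i)}t^{\db+i}K_1^{\lfloor(\db+i)/2\rfloor}
\le c\,\Lambda_1t^{\db}\sum_{i=0}^{d^*}h^{-(d^*-i)}(K_1t)^i
\le c\,(\Lambda_1h^{-d^*}t^{\db}+\Lambda_2t^d).
\]
By Markov's inequality some $\mathcal S$ satisfies both this bound and \eqref{cross} up to a factor $3$. We take as
cells the sets on which $(Z(x),\xi(x))$ is constant. Since $\xi(x)\in Z(x)$, each value of $\xi$ gives
at most $2^{d^*}$ cells.
\end{proof}

\begin{lemma}\label{le2}
Let $v_1,\dots,v_K$ be vectors in a Hilbert space, and let $U$ be a subspace of dimension $N\ge0$ with
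$\sum_k\dist(v_k,U)^2\le S$, where $S>0$. Let $r\in\N$.

\noindent{\bfseries a)} There is a subspace $V$ of dimension at most $N+r$ such that
$\dist(\sum_ka_kv_k,V)^2\le KS/r$ for all $a\in[-1,1]^K$.

\noindent{\bfseries b)} For each $a\in[-1,1]^K$ there is $\tilde a\in[-3K,3K]^K$ with at most $2N+r$
nonzero entries such that $\|\sum_k(a_k-\tilde a_k)v_k\|^2\le4KS/r$.
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the Gram matrix, followed by zeros. By the
Eckart--Young theorem $\sum_{j>N}\lambda_j\le S$, so $\lambda_{N+r}\le S/r$. For a), take the span of the
first $N+r$ left singular vectors of the map $a\mapsto\sum_ka_kv_k$.

For b) we may assume $2N<K$. Let $e_k$ be the unit vectors of $\R^K$ and put
$\tilde v_k=(v_k,\sqrt{S/K}\,e_k)$. Their Gram matrix has eigenvalues
$\tilde\lambda_j=\lambda_j+S/K>0$, $j\le K$, and $\sum_{j>N}\tilde\lambda_j\le2S$. Let $D_A$ be its principal minor
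with index set $A$. Then $\sigma_i=\sum_{|A|=i}D_A$ is the $i$-th elementary symmetric polynomial of the
$\tilde\lambda_j$. Let $w_{k,A}$ be the component of $\tilde v_k$ orthogonal to the $\tilde v_j$ with $j\in A$. For $k\notin A$ we have
$D_{A\cup\{k\}}=D_A\|w_{k,A}\|^2$, and so
\[
\sum_{|A|=2N}D_A\sum_k\|w_{k,A}\|^2=(2N+1)\,\sigma_{2N+1}\le\frac{2N+1}{N+1}\cdot2S\cdot\sigma_{2N}.
\]
The inequality holds because every monomial of $\sigma_{2N+1}$ has at least $N+1$ indices above $N$. Hence
some $A$ of size $2N$ has $\sum_k\|w_{k,A}\|^2\le4S$.

Draw $k_1,\dots,k_r$ independently and uniformly from $\{1,\dots,K\}$, and put $a'=(K/r)\sum_ia_{k_i}e_{k_i}$. Then
$\EXP\|\sum_k(a_k-a_k')w_{k,A}\|^2\le4KS/r$. Fix a draw which satisfies this bound. We can write
$\sum_k(a_k-a'_k)w_{k,A}=\sum_k(a_k-\tilde a_k)\tilde v_k$ with $\tilde a$ supported on
$A\cup\{k_1,\dots,k_r\}$. The first component of this vector gives the asserted error. The second gives
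$(S/K)\|a-\tilde a\|^2\le4KS$, so $|\tilde a_k|\le3K$.
\end{proof}

Let $B_{l,j}$ be the tensor product B-splines of degree $M\ge\max\{q,1\}$ on $[0,1]^{d^*}$ with knots in
$2^{-l}\Z$. For each $l\ge0$ there are $(2^l+M)^{d^*}$ of them, they are nonnegative, and they sum to one. Every
$f\in\Ho$ has a uniformly convergent expansion
\begin{equation}\label{spline}
f=\sum_{l\ge0}\sum_ja_{l,j}B_{l,j}\quad\text{on }[0,1]^{d^*},\qquad|a_{l,j}|\le c\,2^{-lp}
\end{equation}
\citep[cf.][]{DP88}. Indeed, $f$ is uniformly within $c\,2^{-lp}$ of a spline of level $l$, the spline spaces are
nested, and B-spline coefficients are bounded by a multiple of the supremum norm. Constants may depend on
$M$; outside Theorem~\ref{th2} we take $M=q+1$.

For $R\ge K$ and $0<r\le K$ define
\begin{gather*}
T_R(r)=\min\big\{(r/\Lambda_1)^{1/\db},\,(R/\Lambda_2)^{1/d}\big\},\\
w_R(r)=\Big(\frac rR\Big)^\beta\min\Big\{s,\frac Kr\Big\}\min\Big\{s,\frac K{T_R(r)}\Big\},
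\qquad\Phi(R)=\max_{0<r\le K}w_R(r).
\end{gather*}
For $r\le K/s$ we have $T_R(r)\le K/s$, and so $w_R(r)=s^2(r/R)^\beta$.

\begin{lemma}\label{le3}
Fix $J_1,\dots,J_K$ and $P_1,\dots,P_K$ with $\sum_k\one_{P_k}\le s$ on $[0,1]^d$. Let $\G$ be the set of
functions $\sum_kf_k(x_{J_k})\one_{P_k}(x)$ with $f_k\in\Ho$, and let $R\ge K$.

\noindent{\bfseries a)} There is a subspace $V\subseteq L_2(\mu)$ of dimension at most $c\,\ell R$ such that
$\dist(g,V)^2\le c\,\ell^2\Phi(R)$ for all $g\in\G$.

\noindent{\bfseries b)} Each $g\in\G$ is within squared distance $c\,\ell^2\Phi(R)$ of a linear combination of at
most $c\,\ell R$ functions $B_{l,j}(x_{J_k})\one_{P_k}(x)$ with $2^{ld^*}\le R$, whose coefficients are bounded by $cK$.
\end{lemma}

\begin{proof}
There are $\binom d{d^*}$ possible index sets. We treat each of them separately, filling up with polytopes which miss the cube,
and so we may assume $J_k=J$ for all $k$. By \eqref{spline}, $g=\sum_lg_l$ with
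\[
g_l(x)=\sum_jB_{l,j}(x_J)\sum_ka_{k,l,j}\one_{P_k}(x),\qquad|a_{k,l,j}|\le c\,2^{-lp}.
\]
Put $r_l=R\,2^{-ld^*}$, so that $2^{-2lp}=(r_l/R)^\beta$. We distinguish three kinds of levels.

Levels with $r_l>K$ are kept exactly. Together they need at most $\sum_{r_l>K}cK2^{ld^*}\le cR$ terms.

Levels with $r_l<K/s$ are dropped. Since $|g_l|\le cs2^{-lp}$, their sum is bounded by
$c\,w_R(K/s)^{1/2}\le c\,\Phi(R)^{1/2}$.

For a level with $K/s\le r_l\le K$ put
\[
\eta_l=\big(w_R(r_l)/\Phi(R)\big)^{1/4}\in(0,1]\qquad\text{and}\qquad t=\eta_lT_R(r_l)\le K.
\]
Let $\mu_j$ have density $B_{l,j}(x_J)$ with respect to $\mu$, so that $\sum_j\mu_j=\mu$. If $t\ge1$, Lemma~\ref{le1}
with $h=2^{-l}$ gives at most $c\,\eta_lR$ cells. Let $U_j\subseteq L_2(\mu_j)$ consist of the functions which are constant on
the cells. If $t<1$, put $U_j=\{0\}$. Only boundedly many $B_{l,j}$ are nonzero on a column, and
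$\sum_k\|\one_{P_k}\|_\mu^2\le s\le K$. So in both cases
\[
\sum_j\dim U_j\le c\,\eta_lR,\qquad\sum_j\sum_k\dist_{\mu_j}(\one_{P_k},U_j)^2\le c\min\{s,K/t\}.
\]
Choose positive upper bounds $S_j$ for the inner sums with $\sum_jS_j\le c\min\{s,K/t\}$. Apply part a) or b)
of Lemma~\ref{le2} in each $L_2(\mu_j)$, with $r=\lceil\eta_lr_l\rceil$, and multiply the approximations by $B_{l,j}$. The
total dimension, or number of terms, is at most $c\,(\eta_lR+2^{ld^*})$. By Jensen's inequality
$\|\sum_jB_{l,j}\varphi_j\|_\mu^2\le\sum_j\|\varphi_j\|_{\mu_j}^2$ for any functions $\varphi_j$. Therefore $g_l$ is
approximated with squared error at most
\[
c\,2^{-2lp}\,\frac K{\eta_lr_l}\,\min\Big\{s,\frac Kt\Big\}\le c\,\eta_l^{-2}w_R(r_l)=c\,\eta_l^2\,\Phi(R).
\]

These levels have $2^{ld^*}\le R$, so the numbers $2^{ld^*}$ sum to at most $2R$. It remains to show that
$\sum_l\eta_l\le c\,\ell$. There are at most $1+\log_2s$ such levels, which settles the critical case. The interval $[K/s,K]$ splits into at most
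three intervals on which $w_R(r)$ is proportional to $r^{\beta-1}$ or to $r^{\beta-1-1/\db}$. For
noncritical $p$ both exponents are nonzero. The $\eta_l$ then form at most three geometric progressions which are bounded by
one and have fixed ratios different from one. So their sum is bounded.
\end{proof}

\begin{lemma}\label{le4}
In the setting of Lemma~\ref{le3}, with $n\ge\max\{K,2\}$, the set $\G$ can be covered in $L_2(\mu)$ by
$\exp(c\,\ell(R+K\log n))$ balls of squared radius $c\,(\ell^2\Phi(R)+1/n)$.
\end{lemma}

\begin{proof}
Choose $I\in\N_0$ with $K\le2^{-I}R<2K$. For $0\le i\le I$ let $\Pi_i$ be the orthogonal projection onto the space
which Lemma~\ref{le3}a) provides for $2^{-i}R$. Put $\eta=\ell\,\Phi(R)^{1/2}$ and write
\[
g=(g-\Pi_0g)+\sum_{i<I}(\Pi_ig-\Pi_{i+1}g)+\Pi_Ig.
\]
The first term has norm at most $c\eta$. By definition $\Phi(2^{-i}R)\le2^{(\beta+1)i}\Phi(R)$. So the $i$-th
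summand lies in a ball of radius $c\,2^{(\beta+1)i/2}\eta$ in a fixed space of dimension at most $c\,\ell2^{-i}R$. This ball has a
$2^{-i}\eta$-cover of logarithmic size at most $c\,\ell2^{-i}R\,(i+1)$. The radii sum to at most $2\eta$, and the
logarithmic sizes sum to at most $c\,\ell R$. The last term has norm at most $Cn$ and lies in a space of dimension at most $c\,\ell K$. We
cover it with accuracy $n^{-1/2}$.
\end{proof}

\begin{lemma}\label{le5}
Let $K\le n$ and $R=n\psi_n$. Then $R\ge K$. Moreover $\Phi(R)\le\psi_n$ for Lebesgue measure, and
$\Phi(R)\le K_1\psi_n$ in general.
\end{lemma}

\begin{proof}
Since $s^*\ge1$, we have $\psi_n\ge(K/n)^{1-\theta}\ge K/n$. The general values of $\Lambda_1,\Lambda_2$ decrease $T_R$ by
a factor of at most $K_1$, so let $\Lambda_1=\Lambda_2=1$. It suffices to consider $r\in[K/s,K]$. There
$w_R(r)=(r/R)^\beta E(r)$ with
\[
E(r)=\frac Kr\max\Big\{\min\{s,Kr^{-1/\db}\},\ \min\{s,KR^{-1/d}\}\Big\}.
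\]
Each of the two expressions is a multiple of a power of $r$ on either side of the point
$\min\{K,(K/s)^{\db}\}=\nu^*K/s$. So the maximum of $w_R$ is attained at $K/s$, at $\nu^*K/s$ or at $K$. Also
\begin{equation}\label{equiv}
(r/R)^\beta E\le R/n\quad\Longleftrightarrow\quad(r/n)^{1-\theta}E^\theta\le R/n.
\end{equation}
We have $E(K/s)\le s^2$ and $E(\nu^*K/s)\le s^2/\nu^*$. At these two points \eqref{equiv} holds by the second
and third entries of \eqref{psi}. At $r=K$ it holds by the first entry, once we know that $E(K)\le\min\{s,s^*\}$.
This is clear if $s\le s^*$. If $s>s^*$, then $R\ge n^\theta K^{1-\theta}(s^*)^\theta\ge(Kn^\theta)^{d/(d+\theta)}$. Hence
$KR^{-1/d}\le s^*$, and so $E(K)\le s^*$.
\end{proof}

\section{Proof of Theorem~\ref{th1}}
We need two statistical lemmas. In both, the noise is standard normal and independent of $X$.

\begin{lemma}\label{le6}
Let $\F$ be a class of functions with values in $[-1,1]$. Suppose that for each $\mathbf x=(x_1,\dots,x_n)$ we are given a set
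$\mathcal N(\mathbf x)\subseteq[-1,1]^n$ of size at most $N$, such that every $f\in\F$ satisfies
$\sum_i(f(x_i)-g_i)^2\le n\eta^2$ for some $g\in\mathcal N(\mathbf x)$. Then there is an estimate such that, for every
$\PROB_X$ and every $m$ with $|m|\le1$,
\[
\EXP\|m_n-m\|_{\PROB_X}^2\le8\Big(\frac{\log N}n+\eta^2+\inf_{f\in\F}\|f-m\|_{\PROB_X}^2\Big).
\]
\end{lemma}

\begin{proof}
Fix $\mathbf x$. Let $Q$ be the uniform mixture of the normal laws on $\R^n$ with identity covariance and means in
$\mathcal N(\mathbf x)$. Let $q_i$ be the conditional density under $Q$ of the $i$-th coordinate given the preceding ones, and let
$\hat y_i(\mathbf x;y_1,\dots,y_{i-1})$ be its mean. Let $p_i$ be the normal density with mean $m(x_i)$ and variance one. Both
densities have second moment at most $2$. So, with KL denoting the Kullback--Leibler divergence,
\[
(\hat y_i-m(x_i))^2\le\int y^2(\sqrt{p_i}+\sqrt{q_i})^2dy\int(\sqrt{p_i}-\sqrt{q_i})^2dy\le8\,{\rm KL}(p_i,q_i).
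\]
By the chain rule, the expected values of these divergences sum to ${\rm KL}(\prod_ip_i,Q)$. For every $f\in\F$ this is at most
\[
\log N+\frac12\min_{g\in\mathcal N(\mathbf x)}\sum_i(m(x_i)-g_i)^2\le\log N+n\eta^2+\sum_i(m(x_i)-f(x_i))^2.
\]
Define
\[
m_n(x)=\frac1n\sum_{i=1}^n\hat y_i(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_n;\,Y_1,\dots,Y_{i-1}).
\]
The $i$-th summand does not use $(X_i,Y_i)$, so its risk equals its expected squared error at $x=X_i$.
Jensen's inequality completes the proof.
\end{proof}

For measurability in the applications, one can round the covers to a fixed grid of mesh $1/n$ and select the first admissible
subset of this grid.

\begin{lemma}\label{le7}
Let $g_1,\dots,g_N$ be bounded functions with Gram matrix $G$ in $L_2(\PROB_X)$, and let $0\preceq G'\preceq G$. Let
$m_\omega=\sum_i\omega_ig_i$, where the $\omega_i$ are independent with density $a^{-1}\cos^2(\pi u/(2a))$ on
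$[-a,a]$. Then every bounded estimate satisfies
\[
\EXP\|m_n-m_\omega\|_{\PROB_X}^2\ge\frac{\tr G'}{n\|G'\|+\pi^2/a^2},
\]
where the expectation is also taken over $\omega$.
\end{lemma}

\begin{proof}
Let $m_{\hat\omega}$ be the projection of $m_n$ onto the span of the $g_i$. The loss is at least
$(\hat\omega-\omega)^TG(\hat\omega-\omega)$. The Fisher information of the sample is $nG$, and that of the prior is
$\pi^2a^{-2}I$. The van Trees inequality \citep[cf.][]{GL95} states that
$\EXP(\hat\omega-\omega)(\hat\omega-\omega)^T\succeq(nG+\pi^2a^{-2}I)^{-1}$. So the risk is at least
$\sum_j\lambda_j/(n\lambda_j+\pi^2/a^2)$, where the $\lambda_j$ are the eigenvalues of $G$. Each term increases with
$\lambda_j$, so we may pass to the eigenvalues of $G'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}a)]
It suffices to prove the lower bounds $c\epsilon$ and $c\psi_n$ separately, and to consider estimates with $|m_n|\le1$. Polytopes
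which are not needed are placed far from the cube, and constraints may be repeated. There are five steps.

In the {\itshape first step} we treat $\epsilon$. Let $X$ be uniform. Take $P_1=\{x^{(1)}\le\epsilon-1\}$ with border $1$,
and $f_1\equiv\min\{C,1\}$. Then every function which has values in $\{0,f_1\}$ on $\{x^{(1)}\le\epsilon\}$ and vanishes elsewhere
is admissible. Divide this set into $N$ parts of equal volume, and choose the values on them by independent fair coins. Letting $N\to\infty$ shows that the minimax
risk is at least $\epsilon f_1^2/4$.

In the {\itshape second step} we choose parameters. If $K<(d+1)^3$, then $\psi_n\asymp n^{-(1-\theta)}$, and Stone's lower bound
for a single piece applies \citep[Theorem~3.2]{GKKW02}. So let $K\ge(d+1)^3$. By \eqref{psi},
\[
\psi_n=(K/n)^{1-\theta}s_0^{3\theta-1}\nu^{1-2\theta}
\]
for one of the pairs $(s_0,\nu)=(\min\{s,s^*\},\min\{s,s^*\})$, $(s,1)$, $(s,\nu^*)$. Put
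\[
t=K/s_0,\qquad\kappa=s_0/\nu,\qquad h=\big(t/(n\kappa^2)\big)^{1/(2p+d^*)}\le1.
\]
Then $\kappa,\nu,t\ge1$, $\kappa\nu t=K$ and $\psi_n=\nu\kappa^2h^{2p}$. We claim that
\begin{equation}\label{dir}
\nu\le t^{\db-1}\max\{1,th\}^{d^*}.
\end{equation}
For the second and third pair this is immediate. For the first pair, $\kappa=1$ and $t\ge K/s^*$. So either $t^{\db}\ge K$, or
$t^{d+\theta}\ge Kn^\theta$, which means $t^dh^{d^*}\ge K$. Dividing by $t$ gives \eqref{dir} in both cases.

We now increase $h$ by a factor of at most two so that $1/h$ is an integer. Then \eqref{dir} still holds, and
\begin{equation}\label{bal}
\nu\kappa^2h^{2p}\asymp\psi_n,\qquad nh^{d^*}/t\asymp\kappa^{-2}h^{-2p}.
\end{equation}
Divide the largest of $\kappa,\nu,t$ by $d+1$ and round all three numbers down. This gives positive integers
$\kappa'\asymp\kappa$, $\nu'\asymp\nu$ and $t'\asymp t$ with $(d+1)\kappa'\nu't'\le K$ and $\kappa'\nu'\le s$.

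In the {\itshape third step} we construct the distributions. Let $h_i=h$ for $i\le d^*$ and $h_i=1$ for $d^*<i<d$. By
\eqref{dir} we can choose $\nu'$ distinct vectors $v\in\Z^{d-1}$ with $0\le v_i\le th_i$. For each of them put
\[
z_v(x)=d\cdot t\cdot x^{(d)}-\sum_{i<d}v_ix^{(i)}/h_i.
\]
The sum lies in $[0,(d-1)t]$. So, whatever the other coordinates are, $z_v$ runs through all of $[0,t]$ as $x^{(d)}$ runs through $[0,1]$. Let
\[
\chi=\sum_{i=0}^d\chi_i\one_{[i/(d+1),\,(i+1)/(d+1))},\qquad\chi_i=(-1)^i2^{-d}\binom di.
\]
As a $d$-th difference, $\chi$ is orthogonal to all polynomials of degree less than $d$. Fix a nonzero infinitely differentiable
$\phi:\R\to[0,1]$ with support in $(0,1)$. For a cube $Q$ of the grid of mesh $h$ in $[0,1]^{d^*}$, with lower
corner $x_Q$, put $\phi_Q(x)=\prod_{i\le d^*}\phi((x^{(i)}-x_Q^{(i)})/h)$. For $b=0,\dots,t'-1$ define
\[
g_{Q,v,b}(x)=\phi_Q(x)\,\chi(z_v(x)-b),\qquad m_\omega=\sum_{Q,v,b}\omega_{Q,v,b}\,g_{Q,v,b},\qquad|\omega_{Q,v,b}|\le a=c'\kappa'h^p.
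\]
Take $\kappa'$ copies of each slab $\{b+i/(d+1)\le z_v\le b+(i+1)/(d+1)\}$, and attach to each copy the function
$(\chi_i/\kappa')\sum_Q\omega_{Q,v,b}\phi_Q$. For small $c'$ this function lies in $\Ho$, since it is a sum of disjoint bumps of
width $h$ and height at most $c'h^p$. We have used at most $K$ polytopes with two facets, and the overlap is at most $\kappa'\nu'\le s$. Off the
bounding hyperplanes the sum of these pieces is $m_\omega$.

Let all borders equal $n^{-2}$. Let $Z$ be the set of points of the cube within distance $2n^{-2}$ of a bounding hyperplane. Its
volume is at most $c/n$. Let $X$ be uniform on $[0,1]^d\setminus Z$. For $n\ge n_0$ its density is at most $2$, and its support misses the
border. So each $m_\omega$ with $|m_\omega|\le1$ gives a distribution in our class, with $\PROB_X$-border zero.

In the {\itshape fourth step} we bound the Gram matrix. Let $W(x)=\prod_{d^*<i<d}\phi^2(x^{(i)})\le1$, and let $G^0$ be the Gram
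matrix of the $g_{Q,v,b}$ for the measure $W(x)\,dx$ on the cube. Entries with different cubes vanish. For a fixed $Q$, substitute
$u=z_v(x)-b$ for $x^{(d)}$, and rescale the other coordinates to $y\in[0,1]^{d-1}$. The entry for $(v,b)$ and $(v',b')$ becomes
\[
\frac{h^{d^*}}{d\cdot t}\int_0^1\chi(u)\int_{\R^{d-1}}\chi\big(u+b-b'+(v-v')^Ty+\zeta\big)\prod_{i<d}\phi^2(y_i)\,dy\,du,
\]
where $\zeta$ depends only on $Q,v,v'$ and vanishes if $v=v'$. For $v=v'$ this is a fixed positive multiple of
$h^{d^*}/t$ if $b=b'$, and it is zero otherwise.

Let $v\ne v'$ and $\Delta=\max_i|v_i-v_i'|$, and integrate first over a variable $y_i$ for which
the maximum is attained. As a function of $y_i$, the factor $\chi(\cdots)$ is supported on an interval of length $1/\Delta$ and is orthogonal to polynomials of
degree less than $d$. Taylor expansion of $\phi^2$ therefore bounds the absolute value of the entry by $c\,(h^{d^*}/t)\Delta^{-d-1}$. The entry is nonzero for at
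most $c\Delta$ values of $b'$, and at most $c\Delta^{d-2}$ vectors $v'$ have a given $\Delta$. Bounding the spectral norm by the largest absolute row sum, we get
\[
\|G^0\|\le c\,\frac{h^{d^*}}t\Big(1+\sum_{\Delta\ge1}\Delta^{-2}\Big)\le c\,\frac{h^{d^*}}t,\qquad
\tr G^0\asymp h^{-d^*}\nu't'\cdot\frac{h^{d^*}}t\asymp\nu.
\]
Let $G'$ be the Gram matrix for the restriction of $W(x)\,dx$ to the complement of $Z$. Then $G'\preceq G^0$, and $G'\preceq G$ for
the Gram matrix $G$ in $L_2(\PROB_X)$. Since $\sum g_{Q,v,b}^2\le\nu$ everywhere, $\tr G'\ge\tr G^0-c\nu/n$. So $\tr G'\asymp\nu$ for $n\ge n_0$.

In the {\itshape fifth step} we conclude. By Lemma~\ref{le7} and \eqref{bal}, the risk averaged over $\omega$ is at least
\[
\frac{c\,\nu}{nh^{d^*}/t+\kappa^{-2}h^{-2p}}\ge c\,\psi_n.
\]
It remains to discard the $\omega$ with $\sup|m_\omega|>1$. Above a cube $Q$ we have
$|m_\omega(x)|\le|\sum_{v,b}\omega_{Q,v,b}\chi(z_v(x)-b)|$. The vector $(\chi(z_v(x)-b))_{v,b}$ has at most $\nu$ nonzero entries, each bounded by one. It
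is determined by the position of $x$ relative to at most $2K$ hyperplanes, so it takes at most $cn^d$ values. There are
$h^{-d^*}\le n^3$ cubes, and $\nu a^2\le c\psi_n\le cn^{-\tau}$. By Hoeffding's inequality the discarded $\omega$ have probability at most
$cn^{d+3}\exp(-c'n^\tau)$. For them the loss is at most $(1+\nu a)^2\le cn^2$. Since $\psi_n\ge1/n$, their contribution is negligible for $n\ge n_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}b) and c)]
We first show that for every $R\ge K$
\begin{equation}\label{upper}
\Risk_n\le c\,\Big(\ell^2\Phi(R)+\frac{\ell R}n+\frac{(\ell+K_1)K\log n}n+\epsilon\Big),
\end{equation}
and that $\Risk_n^{\rm dens}$ obeys the same bound with $\Lambda_1=\Lambda_2=1$.

Let $\F$ be the union of all classes $\G$ from Lemma~\ref{le3}, truncated at $\pm1$. The polytopes $P_k^-$ satisfy
$\sum_k\one_{P_k^-}\le s$, and $m=\sum_kf_k\one_{P_k^-}$ almost surely off the border. So $\inf_{f\in\F}\|f-m\|_{\PROB_X}^2\le4\epsilon$.
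Half-spaces cut at most $(n+1)^{d+1}$ subsets out of $n$ points. Hence on given points $x_1,\dots,x_n$ there are at most
$2^{dK}(n+1)^{(d+1)K_1K}$ different classes $\G$. Apply Lemma~\ref{le4} to each of them with the empirical measure of these points, and truncate
the centers at $\pm1$. Lemma~\ref{le6} then gives \eqref{upper}.

For bounded densities, clip the $b_{i,k}$ to $[-d-1,d+1]$. Then round the entries of $a_{i,k}$ and the numbers
$b_{i,k}-n^{-c_0}/2$ to a grid of mesh $n^{-c_0}/(4d+4)$. Within the cube, the resulting polytopes contain $P_k^-$ and lie in the
interior of $P_k$. So a fixed list of at most $n^{cK_1K}$ classes $\G$ serves all distributions. Apply Lemma~\ref{le4} to each of
them with Lebesgue measure, and let $\F$ be the finite set of truncated centers. As the density is at most $2$,
Lemma~\ref{le6} with $\eta=0$ gives the second claim.

Finally take $R=n\psi_n$ and use Lemma~\ref{le5}. From $(K/n)^{1-\theta}\le\psi_n\le n^{-\tau}$ we obtain
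$K(\log n)/n\le\psi_nn^{-\tau\theta}\log n\le c\psi_n$. This proves b) and c).
\end{proof}

\section{Proof of Theorem~\ref{th2}}
Here the constants may depend on $K_1$. For $0<u\le n^{-c_0}$ let $P_k(u)$ arise from $P_k$ when each $b_{i,k}$ is replaced by
$b_{i,k}-u$. This polytope contains $P_k^-$ and lies in the interior of $P_k$. Put $\zeta=n^{-c_0-8}$. For each $k$ the sets
$P_k(j\zeta)\setminus P_k((j+1)\zeta)$, $1\le j<n^8$, are disjoint. So for some $u=j\zeta$ the set
$E=\bigcup_k\big(P_k(u)\setminus P_k(u+\zeta)\big)$ has $\PROB_X(E)\le2n^{-7}$.

The function $g=\sum_kf_k\one_{P_k(u)}$ satisfies $\|g-m\|_{\PROB_X}^2\le(Cs+1)^2\epsilon$. We apply Lemma~\ref{le3}b) and
Lemma~\ref{le5} with $\mu=\PROB_X$ and $R=n\psi_n\le n$. They approximate $g$, with squared error at most $c\,\ell^2\psi_n$, by at most
$c\,\ell n\psi_n$ terms $B_{l,j}\one_{P_k(u)}$. The coefficients are bounded by $cn$, and the knot distances are at least $1/n$.

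Replace each $\one_{P_k(u)}$ by
\[
\prod_{i=1}^{K_1}\bigg[\Big(\frac{b_{i,k}-u-a_{i,k}^Tx}{\zeta}\Big)_+-\Big(\frac{b_{i,k}-u-\zeta-a_{i,k}^Tx}{\zeta}\Big)_+\bigg].
\]
This function has values in $[0,1]$ and equals $\one_{P_k(u)}$ outside $E$. The approximation changes by at most $cn^3$ on $E$, so the change has squared norm
at most $c/n\le c\psi_n$. Clipping $b_{i,k}$ to $[-d-1,d+1]$ does not alter the product on the cube, and then all parameters are
polynomially bounded. After multiplying out, we have a linear combination of at most $c\,\ell n\psi_n$ elements of $\mathcal B^*$ with
coefficients bounded by $cn$. The theorem follows from \eqref{oracle}. \hfill$\Box$

\section{Proof of Theorem~\ref{th3}}
Here $s=K$, $\beta>1$ and $\ell=1$.

In the {\itshape first step} we prove the upper bound. Put $R=n^\theta K\rho^{\min\{1-2\theta,\theta/\db\}}$. For large $n$ we have
$R\ge\Lambda_2K^d$, and then
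\[
w_R(r)=(r/R)^\beta E(r),\qquad E(r)=\frac{K^2}r\min\{1,(\Lambda_1/r)^{1/\db}\}\qquad(1\le r\le K).
\]
The function $w_R$ increases up to $r=\rho K$ and is a multiple of a power of $r$ afterwards. So its maximum is at $\rho K$ or at $K$. We have
$E(\rho K)=K/\rho$ and $E(K)=K\rho^{1/\db}$, and \eqref{equiv} gives $\Phi(R)\le R/n$. Now use \eqref{upper}, whose last two terms are
at most $R/n$ for large $n$.

In the {\itshape second step} we prove the lower bound. Let $j=\lfloor\db/2\rfloor$. If $j=0$, $K_1<j$ or $K<2^j$, then $\rho K\le c$. In this case
$K\rho^{1-2\theta}\le cK^{2\theta}$, and Theorem~\ref{th1}a), with $\tau=(1-\theta)/2$, suffices. Otherwise let $N\ge1$ be the largest power of two with
$jN\le K_1$ and $(2N)^j\le K$. Then $N^j\asymp\rho K$.

Fix $N$ points on a circle in the unit square. Each subset of them is cut out by an intersection of $N$ half-planes whose boundaries avoid
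all $N$ points. Let the first $d^*$ coordinates of $X$ be uniform. Independently, let each of $j$ further pairs of coordinates be uniform on
these $N$ points, and set a remaining coordinate to zero. Regard the rows $H_1,\dots,H_N$ of a Hadamard matrix as functions on the points.
The $N^j$ functions $H_{i_1}\otimes\dots\otimes H_{i_j}$ are orthonormal. On the support of $X$ each of them is a signed sum of $2^j$
indicators of products of polygons, and each such product is given by $jN\le K_1$ inequalities.

Use each of these polytopes $\kappa=\lfloor K/(2N)^j\rfloor\asymp1/\rho$ times. Choose $h\asymp(n\kappa^2)^{-1/(2p+d^*)}$ with $1/h\in\N$.
Consider the linear combinations of the functions $\phi_Q\cdot H_{i_1}\otimes\dots\otimes H_{i_j}$ with coefficients bounded by
$a=c'\kappa h^p$. As in the proof of Theorem~\ref{th1}a), they are sums of at most $K$ pieces with functions from $\Ho$. For large $n$ they are
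bounded by one, and borders of width $n^{-2}$ miss the support of $X$. The Gram matrix is $c\,h^{d^*}$ times the identity matrix of size
$N^jh^{-d^*}$. Lemma~\ref{le7} yields
\[
\Risk_n\ge\frac{c\,N^j}{nh^{d^*}+\kappa^{-2}h^{-2p}}\ge c\,N^j\kappa^{2\theta}n^{-(1-\theta)}\ge c\,K\rho^{1-2\theta}n^{-(1-\theta)}.
\]
This completes the proof. \hfill$\Box$

\end{document}
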